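# Exact Energy Minimization Under Label Counts on Noisy Grids: Easy in Two Dimensions, Hard in Three at Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In segmentation and reconstruction one often knows how many pixels or voxels belong to the object. Graph cuts cannot impose this number, and parametric maxflow solves the constrained problem only for those counts that it happens to produce. We study two-label submodular grid energies with bounded pairwise weights, in which arbitrary unary terms are perturbed by independent Gaussian noise of fixed strength. For images with $N$ pixels, at every positive noise level, we give an algorithm that with high probability finds exact optima for all $N+1$ counts in total time $N^{1+o(1)}$. It never returns a wrong answer. The algorithm also works on voxel grids when the noise is strong enough. For sufficiently weak noise on voxel grids, we prove that no polynomial time algorithm exists, even for a single count, unless NP = RP.

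## 1 Introduction

Two-label problems such as foreground extraction and volumetric reconstruction are routinely solved by minimizing a submodular energy with a graph cut [2, 3]. The size of the object is useful prior knowledge in both problems, but fixing it takes us outside the reach of graph cuts. Lim, Jung and Kohli [1] asked for a minimum energy labeling under every possible label count. This paper shows that when the data carry noise, the complexity of their problem depends on the dimension of the grid.

**Related Work** Smoothed analysis [12] measures an algorithm on adversarial inputs that have been randomly perturbed. Beier and Vöcking [13] tied smoothed polynomial time for linear binary problems to the existence of pseudo-polynomial algorithms. Their bounds are polynomial in the inverse noise level. We fix the noise level and perturb only the unary terms, and neither of our results follows from their characterization.

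A submodular energy with noisy unary terms is a random field Ising model. Imry and Ma [14] predicted that arbitrarily weak noise destroys long-range order in two dimensions but not in three, and both predictions are theorems [15, 20]. In the plane, boundary influence decays exponentially [17, 18]. Those proofs treat identically distributed fields and constant nearest-neighbor weights. An image has neither, so we prove the decay estimate that we need.

**Constraints on Label Counts** Without unary terms, prescribing the count $N/2$ gives minimum bisection. On general graphs this is NP-hard [9] and has an $O(\log N)$-approximation [10]. On planar graphs, Fox, Klein and Mozes [11] gave an approximation scheme that also relaxes the count. Carlson et al. [24] found computational thresholds for Ising models with fixed magnetization, at positive temperature on general bounded-degree graphs.

**Counting Constraints in Computer Vision** Parametric maxflow [4, 5] is exact for some counts. Message passing and relaxation methods [6–8] handle further global statistics, with no guarantee of optimality at a requested count. Lim et al. [1] cut the image into subimages, solve each for many counts, and merge the tables. In their experiments this reaches nearly all counts, with slightly suboptimal energy. They also state a worst-case approximation scheme for arbitrary non-negative potentials. We do not use that statement, which with three labels would decide planar 3-colorability. We do use their idea of decomposing and merging.

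**Our Results** Let the pairwise weights lie in $[0,1]$ and let the noise have fixed standard deviation $\sigma$. The weights and the noiseless unary terms are otherwise arbitrary. For absolute constants $0<\sigma_0<\sigma_1$ we prove the following.

| Grid | Noise | Exact minimization with two labels |
|---|---|---|
| 2D | any $\sigma>0$ | all counts in time $N^{1+o(1)}$, with high probability |
| 3D | $\sigma\ge\sigma_1$ | all counts in time $N^{1+o(1)}$, with high probability |
| 3D | $0<\sigma\le\sigma_0$ | no polynomial algorithm for the count $N/2$, unless NP = RP |

The algorithm rests on a structural fact. In the first two cases, with high probability, every count has an optimal labeling within $O(\log^2N)$ pixels of a parametric maxflow solution. The hidden constants depend on $\sigma$ and are large, and we make no claim about practical speed.

### 1.1 Organization

Section 2 fixes the model. Section 3 gives the algorithm and Section 4 the hardness result. Section 5 lists open problems. The two main probabilistic lemmas are proved in Appendices I and II.

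## 2 Preliminaries and Setup

**Energy Minimization** Let $V=[n]^d$ with $d\in\{2,3\}$, and let $N=n^d$. We call its elements pixels. Two pixels are adjacent if their $\ell_\infty$-distance is 1. Smaller neighborhood systems are obtained by setting weights to zero.

We identify a labeling with the set $X$ of pixels labeled 1. Up to an additive constant, every submodular pairwise energy has the form

$$H(X)=\sum_{v\in X}h_v+J(X,V\setminus X),$$

where $J(A,B)$ is the total weight of the edges between $A$ and $B$, and all weights $J_e$ are non-negative [3].

**Definition 1 (optimal for a count).** A labeling is *optimal for the count $C$* if it minimizes $H$ subject to $|X|=C$.

**Definition 2 (noisy instance).** An adversary chooses weights $J_e\in[0,1]$ and real numbers $m_v$. Then independent standard Gaussians $g_v$ are drawn, and $h_v=m_v+\sigma g_v$. Each $h_v$ may be rounded by at most $1/N$.

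The algorithm sees only $h$ and $J$. Its running time counts arithmetic operations.

**Lemma 1.** *If $S\subseteq A\setminus B$, then*
$$H(A\setminus S)+H(B\cup S)\le H(A)+H(B)+2J\big(S,(A\setminus B)\setminus S\big).$$

*Proof.* Only edges $uv$ with $u\in S$ and $v\notin S$ can contribute differently to the two sums of energies. The contribution rises by $2J_{uv}$ if $v\in A\setminus B$, falls by $2J_{uv}$ if $v\in B\setminus A$, and is otherwise unchanged. ∎

The case $S=A\setminus B$ is submodularity: $H(A\cap B)+H(A\cup B)\le H(A)+H(B)$.

**Parametric maxflow** Put $H_\lambda(X)=H(X)-\lambda|X|$. Fix a set $U$ and a labeling $\xi$ outside $U$. The *min-marginal* $\mu_v^\xi(U)$ of $v\in U$ is the minimum of $H_\lambda$ with $v$ labeled 1, minus the minimum with $v$ labeled 0. We write $\mu^0_v$ and $\mu^1_v$ when $\xi$ is constant. We use four standard facts. The first three follow by applying submodularity to the two minimizers being compared.

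- When unique, the minimizer given $\xi$ grows if $\xi$ is raised or $h$ is lowered.
- For every $\xi$, we have $\mu^1_v(U)\le\mu^\xi_v(U)\le\mu^0_v(U)$.
- Each min-marginal is continuous and strictly decreasing in $\lambda$. Parametric maxflow finds its zero in time polynomial in $|U|$ [4].
- The quantity $\mu^\xi_v(U)-(h_v-\lambda)$ does not depend on $h_v$, and has absolute value at most 26.

Let $D(U)$ be the set of pixels of $U$ at which the minimizers for $\xi\equiv0$ and $\xi\equiv1$ differ. For unrounded noise these minimizers are almost surely unique. If $U\subseteq U'$, then $D(U')\cap U\subseteq D(U)$.

## 3 Exact Algorithm for Energy Minimization

**Theorem 1.** *There is an absolute constant $\sigma_1$ with the following property. Fix $d=2$ and any $\sigma>0$, or $d=3$ and any $\sigma\ge\sigma_1$. There is a deterministic algorithm that runs in time*
$$N\exp\big(O(\log^{3/4}N\,\log\log N)\big)$$
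*and either reports failure or outputs an optimal labeling for every count $C=0,\dots,N$. For every choice of $m$ and $J$ in Definition 2, it fails with probability at most $1/N$.*

*The output consists of one ordering of the pixels and, for each $C$, a prefix of that ordering together with $O(\log^2N)$ pixels to flip.*

We first isolate a deterministic property that noisy instances have with high probability. We then show that this property forces constrained optima to lie close to parametric solutions, and finally we search for the difference. Constants in this section may depend on $\sigma$. We assume that $N$ is large, since instances of bounded size can be solved by enumeration.

### 3.1 Regular instances

The next lemma is proved in Appendix I.

**Lemma 2.** *Let $d=2$ and $\sigma,\delta>0$. There is an $\ell$ such that the following holds for all $m$, all weights in $[0,1]$, and $h=m+\sigma g$. If $Q$ is a square of side $2\ell$ and $Q^*$ is the concentric square of side $8\ell$, then $\Pr[D(Q^*)\cap Q\ne\emptyset]\le\delta$.*

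The lemma covers every $\lambda$, which can be absorbed into $m$. It also covers squares that protrude from $V$, since weights may be zero.

Partition $\mathbb Z^d$ into cubes $Q$ of side $2\ell$, called *blocks*. The *window* $Q^*$ is the concentric cube of side $8\ell$. Both are intersected with $V$. The blocks fall into $4^d$ classes, each with pairwise disjoint windows.

**Definition 3 (soft and firm).** A pixel $v\in Q$ is *$a$-soft at $\lambda$* if $\mu^1_v(Q^*)\le a$ and $\mu^0_v(Q^*)\ge-a$. A block is $a$-soft if it contains such a pixel. *Soft* means $\kappa$-soft, for the constant $\kappa$ chosen below, and *firm* means not soft.

A firm pixel prefers one particular label, by a margin greater than $\kappa$, whatever the labels outside its window. The values of $\lambda$ at which a pixel is soft form an interval, computable in constant time.

Set $\delta=284^{-128}$. We choose $\ell$ and $\kappa>0$ so that, for unrounded noise and all $Q$ and $\lambda$,

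$$\Pr[Q\text{ is }2\kappa\text{-soft at }\lambda]\le\delta. \tag{1}$$

For $d=2$, a $2\kappa$-soft pixel either lies in $D(Q^*)$ or has $|\mu^i_v(Q^*)|\le2\kappa$ for some $i\in\{0,1\}$. The latter has probability $O(\kappa/\sigma)$. So we apply Lemma 2 with $\delta/2$ and then take $\kappa$ small. For $d=3$, take $\ell=\kappa=1$. A 2-soft pixel has $|h_v-\lambda|\le28$, so (1) holds once $\sigma$ exceeds an absolute constant $\sigma_1$.

**Lemma 3.** *Any set $K$ of at most $b$ pixels can be ordered, in time polynomial in $b$, so that each prefix has at most $c_0b^{3/4}$ edges to the rest of $K$. Here $c_0$ is an absolute constant.*

*Proof.* Let $a=\lceil b^{1/4}\rceil$. The set $K$ spans at most $13b$ edges. Among the $a$ diagonal shifts of the tiling by cubes of side $a$, one cuts at most $39b/a$ of them. List $K$ cube by cube. A prefix then cuts at most $39b/a+13a^3$ edges. ∎

Define
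$$t=\lceil3\log_2N\rceil,\qquad b=(2\ell)^dt,\qquad q=\big\lceil 2\cdot4^dc_0b^{3/4}/\kappa\big\rceil .$$

**Definition 4 (regular instance).** An instance is *regular* if, for every real $\lambda$, every connected set of $t$ blocks contains more than $q$ firm blocks.

Thus a regular instance has the following property at every $\lambda$.

> **(R)** A connected set of pixels that meets at most $q$ firm blocks has at most $b$ pixels.

**Lemma 4.** *A noisy instance is regular with probability at least $1-1/N$.*

*Proof.* Let $\eta=\kappa/(4(8\ell)^d)$. Changing each unary term by at most $2\eta$ changes a min-marginal in a window by at most $\kappa$. So a block that is soft at $\lambda$ is $2\kappa$-soft in the unrounded instance at the nearest $\lambda'\in\eta\mathbb Z$.

Since $q\le t/2$, an irregular instance has a connected set of $t$ blocks containing at least $t/128$ blocks that have disjoint windows and are all $2\kappa$-soft at a common $\lambda'\in\eta\mathbb Z$. There are at most $N(26e)^t2^t\le142^tN$ choices for the set and the subset.

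For fixed $\lambda'$, the events in disjoint windows are independent. A given block is $2\kappa$-soft at only $O(1)$ points of $\eta\mathbb Z$, because one of its pixels must satisfy $|h_v-\lambda'|\le26+2\kappa$. We apply (1) to all blocks of the subset but one, and sum over $\lambda'$ using the remaining block. This bounds the probability by
$$O\big(142^tN\delta^{t/128-1}\big)=O(2^{-t}N)=O(N^{-2}).\qquad∎$$

For the rest of this section the instance is regular. No further randomness is used.

### 3.2 Optimal labelings are close to parametric solutions

**Lemma 5.** *In time $N\log^{O(1)}N$ one can compute sets $\emptyset=X_0\subset X_1\subset\dots\subset X_r=V$ and numbers $\lambda_0\le\dots\le\lambda_{r-1}$ such that $X_i$ and $X_{i+1}$ both minimize $H_{\lambda_i}$, and $|X_{i+1}\setminus X_i|\le b$.*

*Proof.* Let $\tau_v$ be the zero of the min-marginal of $v$ in the whole grid. The least and greatest minimizers of $H_\lambda$ are $\{\tau<\lambda\}$ and $\{\tau\le\lambda\}$.

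Consider adding the connected components of $\{\tau=\lambda\}$ to the least minimizer. The energy changes are additive and non-negative, and they sum to zero. So adding the components one at a time passes through minimizers only. Each component consists of soft pixels, and by (R) it has at most $b$ of them.

It remains to compute $\tau_v$. Let $U$ be the box of radius $b+8\ell$ around $v$. For any $\lambda$, let $X$ minimize $H_\lambda$ globally, and let $A$ minimize it among subsets of $U$. Suppose $v$ lies in a component $K$ of $A\triangle X$. The two labelings agree at every firm pixel within distance $b$ of $v$. Hence (R) gives $|K|\le b$, and so $K\subseteq U$.

Exchanging the labels of $A$ and $X$ on $K$ preserves the sum of their energies, so both remain optimal. Thus $v$ has the same possible labels in the two problems, and $\tau_v$ is the zero of $\mu^0_v(U)$. ∎

**Lemma 6.** *Let $|X_i|\le C<|X_{i+1}|$. There is an optimal labeling $Z$ for $C$ such that $Z\triangle X_i$ meets at most $q$ blocks that are firm at $\lambda_i$, and $|Z\triangle X_i|\le s:=2b^2$.*

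*Proof.* Call $H_{\lambda_i}(\cdot)-\min H_{\lambda_i}$ the *excess*. Order $X_{i+1}\setminus X_i$ by Lemma 3, and let $S$ be the prefix of size $C-|X_i|$. By Lemma 1 with $A=X_{i+1}$ and $B=X_i$, the labeling $X_i\cup S$ has excess at most $2c_0b^{3/4}$. Every optimal labeling for $C$ obeys the same bound. Among these, choose $Z$ closest to $X_i$.

If $Z$ differs from $X_i$ in a firm block, re-optimizing the window of that block lowers the excess by more than $\kappa$. We can do this successively for all such blocks of one class. So $Z\triangle X_i$ meets at most $q$ firm blocks, and by (R) each of its components has at most $b$ pixels.

The components contribute additively to the excess, and each contribution is non-negative. Each also changes the count by an integer in $[-b,b]$. These integers sum to $C-|X_i|\in[0,b)$. No nonempty subfamily sums to zero, since undoing it would give an optimal labeling closer to $X_i$.

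We finish with a standard balancing argument (see, for example, [25]). List the integers by taking a negative one when the current sum is positive, and a positive one otherwise. If the required sign runs out, append the rest. All partial sums lie in $(-b,b]$ and are distinct. So there are fewer than $2b$ components. ∎

### 3.3 Decomposition and merging

Let $w=ds+1$. For an offset $a\in\{0,\dots,w-1\}$, the *frame* consists of the pixels having some coordinate congruent to $a$ modulo $w$. The other pixels form pairwise non-adjacent boxes, called *cells*. We keep the labels of $X_i$ on the frame. Unlike in [1], no pairwise term is discarded.

The *table* of a cell $R$ at stage $i$ has an entry for each integer $j\in[-s,s]$. The entry is the lexicographically least pair
$$\big(H(Z)-H(X_i),\ |Z\triangle X_i|\big)$$
over labelings $Z$ such that $|Z|=|X_i|+j$, and $Z\triangle X_i$ lies in $R$ and meets at most $q$ blocks firm at $\lambda_i$. It is $\infty$ if there is no such $Z$. The *merge* of tables $T_1$ and $T_2$ has entries $\min_{j_1+j_2=j}(T_1[j_1]+T_2[j_2])$, again for $|j|\le s$.

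> **Parametric Repair**
>
> – Input: $h$ and $J$.
> 1. Report failure if the instance is not regular.
> 2. Compute the chain of Lemma 5.
> 3. For each offset $a$, place the cells at the leaves of a balanced binary tree. Each inner node stores the merge of its children. For $i=0,\dots,r-1$:
>    - Recompute the tables whose data have changed, and their ancestors.
>    - For each $C$ with $|X_i|\le C<|X_{i+1}|$, read the root entry at $C-|X_i|$. If it flips at most $s$ pixels, recover them by backtracking and record the labeling.
>
> – Output: the best labeling recorded for each $C<N$, and $V$ for $C=N$.

*Proof of Theorem 1.* Energy changes in different cells add. So each recorded labeling has the right count and the recorded energy.

Let $Z$ be given by Lemma 6. Each pixel of $Z\triangle X_i$ lies on the frame for at most $d$ offsets, so some frame avoids $Z\triangle X_i$. For that offset, the part of $Z\triangle X_i$ in each cell is admissible for the table of the cell. Every partial sum of count changes lies in $[-s,s]$. Hence the root entry has optimal energy and flips at most $s$ pixels.

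Write $\Phi=\exp(O(\log^{3/4}N\log\log N))$. To compute a table, enumerate the sets of at most $q$ firm blocks meeting $R$. There are at most $(w^d+1)^q\le\Phi$ of them. For each choice, free the pixels of $R$ that lie in a soft or chosen block. By (R), each component of the free set has at most $b$ pixels.

Process each component in the order of Lemma 3. Remember the count so far and the labels of those processed pixels that have an unprocessed neighbor in the component. This dynamic program takes time $2^{O(b^{3/4})}$. Combining the components by convolution gives the table in time $\Phi$.

The table of $R$ depends on $i$ only through the labels of $X_i$ on $R$ and its neighbors, and through the softness of the blocks meeting $R$. Each pixel enters $X_i$ once and changes its softness at most twice. So each table is recomputed $O(w^d)$ times, at stages found by sorting. Each tree update and each backtracking takes polylogarithmic time. Steps 2 and 3 therefore take time $N\Phi$.

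For Step 1, consider each block $Q$ together with the blocks within $t$ steps of it. These show $O(t^d)$ softness patterns as $\lambda$ varies. For each pattern and each choice of at most $q$ firm blocks among them, test whether $Q$ lies in a connected set of $t$ soft or chosen blocks. This also takes time $N\Phi$. Lemma 4 bounds the probability of failure. ∎

## 4 Hardness on Voxel Grids

**Theorem 2.** *There is an absolute constant $\sigma_0>0$ such that the following holds for every fixed rational $\sigma\in(0,\sigma_0]$. Consider noisy instances with $d=3$, $N$ even, $m\equiv0$, and nonzero weights only between nearest neighbors, with $h_v$ rounded to the nearest multiple of $1/N$. Suppose that a randomized polynomial time algorithm, for every choice of weights, finds with probability at least $2/3$ a labeling of count $N/2$ whose energy is within $N^{1/3}$ of the optimum for that count. Then NP = RP.*

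The probability is over both the noise and the algorithm. We use the two phases of a large noisy cube as one Boolean variable. Encoding variables by phases is due to Sly [23], and was combined with a count constraint in [24].

In this section and Appendix II, adjacency means nearest neighbors. Consider an isolated cube $\Lambda=[L]^3$, where $L$ is a power of two, with unit weights and $h=\sigma g$. The *excess* of a labeling is its energy minus the minimum energy.

Let $r=\lceil\log^4L\rceil$, and let $W_v$ be the part of $\Lambda$ within $\ell_\infty$-distance $r^2$ of $v$. Define two *phases*:
$$P^+=\{v:\mu^1_v(W_v)<0\},\qquad P^-=\{v:\mu^0_v(W_v)<0\}.$$
Membership of $v$ depends only on the noise in $W_v$. By symmetry, $P^-$ is distributed as $\Lambda\setminus P^+$. Call a labeling *close* to a phase if the two differ in $O(L^{2.91})$ voxels, of which $O(L^{1.91})$ lie on the surface of $\Lambda$.

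**Lemma 7.** *There is $\sigma_0>0$ such that, for fixed $\sigma\in(0,\sigma_0]$ and large $L$, every $v$ satisfies $\Pr[v\in P^+]\ge0.9$. Moreover, with probability $1-O(L^{-0.01})$:*

1. *every labeling of excess at most $L^{1.7}$ is close to $P^+$ or to $P^-$;*
2. *each phase is close to some labeling of excess at most $L^{1.52}$.*

The proof is in Appendix II.

*Proof of Theorem 2.* Take an instance of minimum bisection on the vertex set $[p]$, with $p$ even and large.

**A weighted grid.** In $\Gamma=[p]\times[p]\times\{0,1\}$, represent vertex $i$ by the connected cross
$$\{(i,x,0):x\in[p]\}\cup\{(x,i,1):x\in[p]\}.$$
Give weight $p^2$ to the edges inside each cross. For each input edge $ij$ with $i<j$, give weight 1 to the edge from $(i,j,0)$ to $(i,j,1)$. All other weights are zero.

The crosses partition $\Gamma$ into equal parts, and a minimum bisection of $\Gamma$ splits none of them. So it suffices to find a minimum bisection of $\Gamma$. Write OPT for its cost, $\omega_e$ for the weights, and $\omega=O(p^4)$ for their sum.

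**The voxel instance.** Let $L$ be the least power of $2^{60}$ exceeding $p^{1000}$. Replace each point of $\Gamma$ by a copy of $\Lambda$. If two cubes correspond to the ends of an edge $e$, give each of the $L^2$ edges between them weight $\omega_eL^{-0.4}\le1$. Place the result in a grid of side $L^{17/12}$, so that $N=L^{4.25}$. All remaining weights are zero. The $F=N-2p^2L^3$ voxels outside the cubes are *fillers*.

The reduction samples the rounded noise, up to negligible statistical error. Rounding changes any energy by at most 1, so we analyze the unrounded instance. All statements below hold together with probability $1-o(1)$. In particular, Lemma 7 holds in all $2p^2=O(L^{0.002})$ cubes.

**Counts and contacts.** Put $a_v=\Pr[v\in P^+]$. Then $\mathbb E|P^\pm|=(\frac12\pm\gamma)L^3$ for some $\gamma\ge0.4$.

An edge between two cubes joins a voxel $v$ to its mirror image. It is cut with probability $2a_v(1-a_v)$ if the cubes are in the same phase. For opposite phases the probability is larger by $(2a_v-1)^2$. So the expected number of cut edges in a contact is $\alpha L^2$ or $(\alpha+\beta)L^2$ respectively, with $\beta\ge0.64$. By the symmetry of the cube, $\alpha$ and $\beta$ are the same for all contacts.

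These counts are sums of indicators, each independent of all but $O(r^6)$ others. By Chebyshev's inequality, all of them are within $L^{1.9}$ of their means.

Suppose now that each cube $i$ is close to the phase $y_i\in\{+1,-1\}$. Then the energy of the edges between cubes is
$$L^{1.6}\big(\alpha\omega+\beta\,\mathrm{cut}(y)\big)+O(L^{1.52}), \tag{2}$$
and the number of ones in the cubes is
$$p^2L^3+\gamma L^3\sum_iy_i+O(L^{2.912}). \tag{3}$$

**Fillers.** Let $\varphi(j)$ be the least excess of the fillers when $F/2+j$ of them are labeled 1. Sort their noise values. Then $\varphi(j)$ is the sum of $\sigma|g_v|$ over the ranks between $F/2+j$ and the number of negative values.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the number of values below any threshold is within $F^{0.6}\le L^{2.55}$ of its mean. So the value of rank $F/2+j$ has magnitude $O(L^{2.92}/F)$ when $|j|\le L^{2.92}$, and $\Omega(L^3/F)$ when $|j|\ge L^3/4$. Therefore
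$$\varphi(j)=O(L^{1.59})\ \text{ for }|j|\le L^{2.92},\qquad \varphi(j)=\Omega(L^{1.75})\ \text{ for }|j|\ge L^3/2. \tag{4}$$

**Decoding.** Up to a constant, the total energy is a sum of non-negative terms: the excesses of the cubes, the excess of the fillers, and the energy between cubes.

Take a minimum bisection of $\Gamma$, use Lemma 7(2) in each cube, and correct the count with the fillers. By (2)–(4), this gives a labeling of count $N/2$ whose total is
$$L^{1.6}(\alpha\omega+\beta\,\mathrm{OPT})+O(L^{1.59}).$$
Since $N^{1/3}<L^{1.42}$, a successful output of the algorithm satisfies the same upper bound, which is below $L^{1.7}$.

By Lemma 7(1), each cube of the output is close to a phase $y_i$, which we read off by majority. By (3) and (4), $\sum_iy_i=0$. By (2), $\mathrm{cut}(y)\le\mathrm{OPT}+o(1)$. Since cut values are integers, $y$ is a minimum bisection. A proposed bisection can be checked, so the decision version of minimum bisection is in RP. ∎

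## 5 Discussion and Future Work

For two-label submodular energies with bounded weights, any fixed amount of Gaussian noise makes all label counts exactly solvable on images. On volumes the problem is easy at strong noise and hard at weak noise.

Three questions remain. First, we do not know whether the change in three dimensions occurs at a single noise level, or whether it coincides with the ordering transition of the random field Ising model. Second, with more than two labels, a chain of nested minimizers no longer supplies the energy bound in Lemma 6. Third, the constraint on boundary length raised in [1] is not covered, because its Lagrangian can make the energy non-submodular.

## Appendix I

We prove Lemma 2. Notation is local to this appendix, and constants depend only on $\sigma$. Step 1 is the surface tension argument of Aizenman and Peled [16]. Comparing disagreement sets under shifted fields is an idea of Ding and Xia [17]. Gains from elongated regions at many scales appear in Ding and Wirth [19].

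Let $\Lambda_a=\{-a+1,\dots,a\}^2$. For $L=4^k$ define
$$M_k=\sup_{m,J}\ \mathbb E\,|D(\Lambda_{4L})\cap\Lambda_L|.$$
We show that
$$M_k\le O(k^{-1/2})\,M_{k-1}\qquad(k\ge1). \tag{5}$$
Then $M_k\to0$, and Lemma 2 follows from Markov's inequality.

Fix $m$ and $J$, and work in $\Lambda_{4L+1}$. An *$ij$-labeling* is one that equals $i$ on $\Lambda_L$ and $j$ outside $\Lambda_{4L}$. Let $G^{ij}$ be the least energy of an $ij$-labeling, and let $X^+\supseteq X^-$ attain $G^{11}$ and $G^{00}$. Put
$$T=G^{10}+G^{01}-G^{11}-G^{00},\qquad D=D(\Lambda_{4L}\setminus\Lambda_L),$$
$$Z=\Lambda_{3L}\setminus\Lambda_{2L},\qquad u=\mathbb E|D\cap Z|/L.$$
By submodularity, $T\ge0$. When the unary terms vary we write $D[h]$, $X^\pm[h]$, and so on.

The set $Z$ is tiled by 80 translates of $\Lambda_{L/4}$, whose fourfold enlargements lie in $\Lambda_{4L}\setminus\Lambda_L$. Hence $Lu\le80M_{k-1}$. It therefore suffices to prove
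$$\mathbb E|D(\Lambda_{4L})\cap\Lambda_L|\le O(L)\,\mathbb ET\qquad\text{and}\qquad \mathbb ET=O(u/\sqrt k). \tag{6}$$

**Step 1: the first bound.** Subtract $x$ from $h$ on $\Lambda_L$. Let $f(x)$ be the minimum energy with label 0 outside $\Lambda_{4L}$, minus the minimum with label 1 there. Then $f'(x)=|D(\Lambda_{4L})\cap\Lambda_L|$ for almost every $x$.

For large $|x|$, both minimizers are constant on $\Lambda_L$. So $f(\infty)=G^{10}-G^{11}$ and $f(-\infty)=G^{00}-G^{01}$, which gives $\int f'=T$. Note that $T$ does not depend on $h$ inside $\Lambda_L$.

The average of $h$ over $\Lambda_L$ is independent of the remaining Gaussian coordinates and has density $O(L)$. Integrating over it gives the first bound in (6).

**Step 2: choosing a ring.** For a ring $Y=\Lambda_{a'}\setminus\Lambda_a\subseteq Z$, let $W(Y)$ be the least energy of a labeling that equals $X^+$ on $\Lambda_a$ and $X^-$ outside $\Lambda_{a'}$. Its minimizer $A_Y$ lies between $X^-$ and $X^+$. We have $W(Y)\ge G^{10}$, and $W$ can only decrease when $Y$ is widened.

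If $Y$ has width 1, apply Lemma 1 to $X^+$ and $X^-$ with $S=(X^+\setminus X^-)\setminus\Lambda_a$. This gives
$$W(Y)+G^{01}\le G^{11}+G^{00}+16|D\cap Y|,$$
and so $W(Y)-G^{10}\le16|D\cap Y|$.

Partition $Z$ into rings of width $4^j$, and let $w_j$ be the average of $\mathbb E[W(Y)-G^{10}]$ over them. Then $16u\ge w_0\ge\dots\ge w_k\ge0$. So $w_j-w_{j+1}\le16u/k$ for some $j<k$. Set $\rho=4^j$.

By Markov's inequality there is a ring $Y$ of width $4\rho$, with quarters $Y_1,\dots,Y_4$ numbered outward, such that
$$\sum_{i=1}^4\mathbb E[W(Y_i)-W(Y)]=O(u/k),\qquad \mathbb E|D\cap Y|=O(\rho u). \tag{7}$$

**Step 3: few pixels of $D$ survive a shift.** Cut $Y$ into *tiles* by a grid of squares of side $k\rho$. Each tile $R$ has at most $16k\rho^2$ pixels. Let $R_2=R\cap Y_2$, and let $\partial R$ be the set of pixels of $R$ on the border of its square. Averaging over the position of the grid, we can fix a position with
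$$\sum_R\mathbb E|D\cap\partial R|=O(u/k). \tag{8}$$

Let $\varepsilon_R[h]$ be the energy saved by re-optimizing $A_{Y_1}$ inside $R$, plus the energy saved by doing the same to $A_{Y_3}$. The tiles fall into four classes of pairwise non-adjacent tiles. Within a class the savings add, and the improved labelings are admissible for $W(Y)$. So (7) gives
$$\sum_R\mathbb E\,\varepsilon_R[h]=O(u/k). \tag{9}$$

Set $\Delta=1/(\rho\sqrt k)$, and consider fields $h'$ and $h''=h'-\Delta\mathbf 1_{R_2}$. Put
$$A=A_{Y_3}[h'],\qquad B=A_{Y_1}[h''],\qquad K=D[h']\cap D[h''].$$
Since $X^\pm[h']\subseteq X^\pm[h'']$, the set $A\setminus B$ lies in $Y$. On $Y$, the set $K$ coincides with $X^+[h']\setminus X^-[h'']$. Hence $A\setminus B\subseteq K$, with equality on $Y_2$.

Move $S=(A\setminus B)\cap R$ from $A$ to $B$, evaluating the first labeling with $h'$ and the second with $h''$. The sum of the unary terms falls by $\Delta|K\cap R_2|$. By Lemma 1, the sum of the pairwise terms rises by at most $16|K\cap\partial R|$. Both labelings change only inside $R$. Therefore
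$$\Delta|K\cap R_2|\le\varepsilon_R[h']+\varepsilon_R[h'']+16|K\cap\partial R|. \tag{10}$$

We shift each tile toward its mean. Let $h^R=h-\Delta\mathbf 1_{R_2}$ if $\sum_{v\in R_2}g_v\ge0$, and $h^R=h+\Delta\mathbf 1_{R_2}$ otherwise. Write $h^R_\theta=h+\theta(h^R-h)$. For every non-negative function $f$ and every $\theta\in[0,1]$,
$$\mathbb Ef(h^R_\theta)\le2e^{8/\sigma^2}\,\mathbb Ef(h). \tag{11}$$
Indeed, the shift moves a single standard Gaussian coordinate by $\nu=\theta\Delta\sqrt{|R_2|}/\sigma\le4/\sigma$. The standard normal density $\phi$ satisfies $\phi(z+\nu)\le e^{\nu^2/2}\phi(z)$ for $z\ge-\nu$. This handles the downward shift, and the upward shift is symmetric.

Apply (10) to the pair $\{h,h^R\}$, take expectations, and use (8), (9) and (11). We obtain
$$\sum_R\mathbb E\,\big|D\cap D[h^R]\cap R_2\big|=O\big(u/(k\Delta)\big)=O(\rho u/\sqrt k). \tag{12}$$

**Step 4: the other pixels are cheap to remove.** Let
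$$S_R=D\setminus D[h^R],\qquad f_R=\Delta\int_0^1\big|D[h^R_\theta]\cap R_2\big|\,d\theta.$$
By (7) and (11), $\sum_R\mathbb Ef_R=O(\Delta\rho u)=O(u/\sqrt k)$.

Suppose first that $h^R\le h$. Then $S_R\subseteq X^-[h^R]$, and $S_R\subseteq X^+[h^R_\theta]$ for all $\theta$. For the field $h^R_\theta$, let $\psi(\theta)$ be the least energy of a $00$-labeling containing $S_R$, minus $G^{00}[h^R_\theta]$. We have $\psi(1)=0$.

By monotonicity, the minimizer defining $\psi(\theta)$ lies between $X^-[h^R_\theta]$ and $X^+[h^R_\theta]$. So $|\psi'(\theta)|\le\Delta|D[h^R_\theta]\cap R_2|$ almost everywhere, and $\psi(0)\le f_R$. Thus there is a $00$-labeling $B_R\supseteq S_R$ with $H(B_R)\le G^{00}+f_R$.

Symmetrically, if the shift is upward, there is an $11$-labeling $A_R$ disjoint from $S_R$ with $H(A_R)\le G^{11}+f_R$.

Let $A=X^+\cap\bigcap A_R$ and $B=X^-\cup\bigcup B_R$. By submodularity, the excess over $G^{00}$ is subadditive under unions, and the excess over $G^{11}$ is subadditive under intersections. Hence
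$$H(A)+H(B)\le G^{11}+G^{00}+\sum_Rf_R.$$
Moreover, $(A\setminus B)\cap R_2\subseteq D\cap D[h^R]$ for every tile $R$.

For each of the $\rho$ unit rings $\Lambda_{a+1}\setminus\Lambda_a$ in $Y_2$, apply Lemma 1 with $S=(A\setminus B)\setminus\Lambda_a$. This produces a $10$-labeling and a $01$-labeling. Averaging over these rings gives
$$T\le\sum_Rf_R+\frac{16}{\rho}\sum_R\big|D\cap D[h^R]\cap R_2\big|.$$
By (12), $\mathbb ET=O(u/\sqrt k)$. This proves (6), and hence Lemma 2. ∎

## Appendix II

We prove Lemma 7. We combine the sign-flipping argument of Ding and Zhuang [22] with the coarse-graining of Fisher, Fröhlich and Spencer [21], in a form that allows a free boundary and several contours at once. Notation not taken from Section 4 is local.

Write $\partial X$ for the set of edges of $\Lambda$ cut by $X$. After subtracting a term independent of $X$,
$$H(X)=|\partial X|+\frac\sigma2\Big(\sum_{v\in X}g_v-\sum_{v\notin X}g_v\Big).$$
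We use the standard edge-isoperimetric inequality: if $B$ is a box whose sides differ by a factor of at most two, then a set $A$ cuts $\Omega\big(\min(|B\cap A|,|B\setminus A|)^{2/3}\big)$ edges of $B$.

**Contours.** Call two edges neighbors if they lie on a common unit square. The resulting components of $\partial X$ are the *contours* of $X$. A contour meets every unit square in an even number of edges, and these squares generate the cycle space. So each contour is itself a cut. Its *interior* is the smaller side, with ties broken by a fixed rule. A contour is *large* if it has at least $r$ edges.

Flipping the interiors of all contours turns $X$ into $\Lambda$ or $\emptyset$. We say that $X$ has *sign* $+$ or $-$ accordingly. If $X$ has sign $+$, then every voxel outside $X$ lies in the interior of some contour.

Let $g^A$ denote $g$ with its signs reversed on $A$. Fix a nonempty family of labelings, and let $G(g)$ be the minimum of $H$ over it. Put $\Delta_A=G(g)-G(g^A)$. If $\partial A\subseteq\partial X$, then
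$$H(X\triangle A;\,g^A)=H(X;\,g)-|\partial A|. \tag{13}$$

**Lemma 8.** *Fix $b\ge1$. Consider the sets $A$ with $|A|\le L^3/2$ and $|\partial A|=b$ in one of two families:*

*(i) $\partial A$ is a single contour containing a prescribed edge;*

*(ii) all contours of $A$ are large.*

*There are absolute constants $c,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, the probability that some $A$ in the family has $\Delta_A>b/2$ is $O(\exp(-cb^{1/4}/\sigma^2))$, with an absolute implied constant.*

*Proof.* Given the noise outside $A\triangle A'$, the difference $\Delta_A-\Delta_{A'}$ is an odd function of the remaining noise. Its Lipschitz constant is at most $\sigma\sqrt{|A\triangle A'|}$. Gaussian concentration gives
$$\Pr\big[|\Delta_A-\Delta_{A'}|>x\big]\le2\exp\Big(-\frac{x^2}{2\sigma^2|A\triangle A'|}\Big). \tag{14}$$

Let $A_j$ be the union of the dyadic cubes of side $2^j$ that are more than half filled by $A$. Then $A_0=A$. Since $|A|=O(b^{3/2})$, there is a $j^*$ with $2^{j^*}=O(\sqrt b)$ such that $A_{j^*}=\emptyset$ throughout the family.

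Isoperimetry in each dyadic cube gives $|A\triangle A_j|=O(2^jb)$. Hence $|A_j\triangle A_{j+1}|=O(2^jb)$. If exactly one of two adjacent dyadic cubes lies in $A_j$, their union contains $\Omega(4^j)$ edges of $\partial A$. So there are $O(b/4^j)$ such pairs, and they determine $A_j$ up to complementation. Mark one edge of $\partial A$ for each pair. Given its marked edge, a pair is specified by $O(1)$ bits.

We encode the marked edges in one of two ways.

- Listing their coordinates takes $O(b4^{-j}\log L)$ bits.
- Alternatively, tour each contour from a starting edge, with total tour length $O(b)$, and list the displacements between successive marks. A displacement of length $x$ takes $O(\log(2+x))$ bits. By concavity the total is $O((j+1)b4^{-j})$ bits. The starting edges cost nothing in case (i), and $O((b/r)\log L)$ bits in case (ii).

Use the first encoding in case (ii) when $2^j>\log^2L$, and the second otherwise. In every case, $A_j$ takes at most $\exp(O(b2^{-3j/2}))$ values for $j\le j^*$.

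Apply (14) with $x=b2^{-j/4}/20$ to all possible pairs $(A_j,A_{j+1})$. For small $\sigma$, the probability that some increment at level $j$ exceeds this bound is at most $2\exp(-\Omega(b2^{-3j/2}/\sigma^2))$. The exponents form a geometric sequence whose least term is $\Omega(b^{1/4}/\sigma^2)$. The permitted increments sum to less than $b/2$. A union bound over $j$ completes the proof. ∎

**The phases are biased.** Fix $v$, and take the family of labelings containing $\Lambda\setminus W_v$. Let $Y$ be its minimizer, so that $v\in P^+$ exactly when $v\in Y$.

The set $\Lambda\setminus W_v$ is connected and contains more than half of $\Lambda$. So all contours of $Y$ have their interiors in $W_v$, and $Y$ has sign $+$. If $v\notin Y$, then $v$ lies in the interior $A$ of a contour, say of size $b$. The labeling $Y\triangle A$ belongs to the family, so (13) gives $\Delta_A\ge b$.

This contour has an edge within distance $|A|=O(b^{3/2})$ of $v$. By Lemma 8(i),
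$$\Pr[v\notin P^+]\le\sum_{b\ge1}O(b^{9/2})\exp(-cb^{1/4}/\sigma^2)\le0.1,$$
provided $\sigma_0$ is small enough.

**Three likely events.** Now take the family of all labelings. With probability $1-O(L^{-0.01})$, the following all hold.

(a) Every $A$ in family (ii), for every $b$, has $\Delta_A\le|\partial A|/2$. This follows from Lemma 8, since $r\le b\le3L^3$ and $\sigma_0$ is small.

(b) Call $v$ *marginal* if $|\mu^i_v(W_v)|\le L^{-0.1}$ for some $i\in\{0,1\}$. At most $L^{2.91}$ voxels are marginal, and at most $L^{1.91}$ of them lie on the surface. This is Markov's inequality, since each voxel is marginal with probability $O(L^{-0.1}/\sigma)$.

(c) The least energies among labelings of sign $+$ and of sign $-$ differ by at most $L^{1.52}$. Indeed, they have the same distribution, and each is an $O(L^{1.5})$-Lipschitz function of $g$.

We show that, on these events, a labeling $X$ of excess at most $L^{1.7}$ is close to the phase of its own sign. This proves part 1 of Lemma 7, and with (c) it proves part 2. By symmetry, assume that $X$ has sign $+$.

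**Large contours.** The union of the large contours of $X$ is a cut. By (13) and (a), it has at most $2L^{1.7}$ edges. So the interiors of the large contours have total volume $O(L^{2.55})$.

Consider a surface voxel in such an interior, and the axis-parallel line through it perpendicular to its face. This line either crosses the contour or lies wholly in the interior. Hence these interiors contain $O(L^{1.7}+L^{2.55}/L)=O(L^{1.7})$ surface voxels.

**Other disagreements.** Let $v\in X\triangle P^+$ be non-marginal and outside the interiors of all large contours. Let $Y$ again be the minimizer among labelings containing $\Lambda\setminus W_v$. Every such labeling that differs from $Y$ at $v$ has energy at least $H(Y)+L^{-0.1}$. We claim that $X$ can be improved by $L^{-0.1}$ inside $W_v$.

If $v\in X\setminus Y$, submodularity gives
$$H(X)-H(X\cap Y)\ge H(X\cup Y)-H(Y)\ge L^{-0.1}.$$

If $v\in Y\setminus X$, let $K$ be the component of $\Lambda\setminus X$ containing $v$. It lies in the interior of a contour that is not large. So $|K|=O(r^{3/2})$, and hence $K\subseteq W_v$. The labelings $X$ and $\Lambda\setminus K$ agree on $K$ and its neighbors. Therefore
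$$H(X)-H\big(X\cup(Y\cap K)\big)=H(\Lambda\setminus K)-H\big((\Lambda\setminus K)\cup Y\big)\ge H(Y\setminus K)-H(Y)\ge L^{-0.1}.$$

This proves the claim. Improvements in disjoint, non-adjacent windows add, and their total is at most the excess $L^{1.7}$. So there are $O(r^6L^{1.8})$ such voxels $v$.

Adding the marginal voxels and the interiors of the large contours, $X\triangle P^+$ has $O(L^{2.91})$ voxels, of which $O(L^{1.91})$ lie on the surface. This proves Lemma 7. ∎
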